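# The Exact Price of Stacking in Multi-Source Transfer Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source transfer regression must choose between one Gaussian process fitted to all domains, which is expensive, and a stack of small models that never see each other's data. We determine exactly how much accuracy the second choice can cost. For every matrix of inter-domain similarities and every $r$, we characterize the worst-case ratio between the generalization error of the best stack whose base models see $r$ sources each and that of the joint model. The worst case is over all kernels, input distributions, sample sizes and noise levels. For arbitrarily many conditionally independent sources with similarities at most $\lambda$, the ratio is

$$\coth^2\Big(\sum_{\ell=1}^r \operatorname{arsinh}\sqrt{\tfrac{1-\lambda^2}{\ell\lambda^2}}\Big).$$

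Single-source base models therefore lose a factor $1/(1-\lambda^2)$. As $\lambda\to1$, a bounded loss requires base models that see on the order of $1/(1-\lambda^2)$ sources, and this many suffice. The lower bounds persist for the squared exponential kernel with i.i.d. inputs, and for nonlinear combinations of Gaussian process experts. Finally, no algorithm that reads a vanishing fraction of the kernel matrix can improve on the factor $1/(1-\lambda^2)$.

## 1. Introduction

Transfer learning compensates for scarce target labels with data from related source domains. When there are many sources, their usefulness depends on how each relates to the target and on how they relate to one another. Gaussian process (*GP*) regression offers two ways to proceed.

The first is a joint *GP* whose covariance function has a similarity coefficient for each pair of domains (Bonilla et al., 2008). With a correct prior it is the optimal predictor, but it costs $\mathcal O(N^3n^3)$ for $N$ sources of size $n$. The second is stacking (Wolpert, 1992; Pardoe & Stone, 2010), which fits one base model per source, at total cost $\mathcal O(Nn^3)$, and combines the results.

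Wei et al. (2017) examined both. They proved that the covariance function $TC_{MS}$, which modifies only the source-target blocks, is valid for all base kernels only when its similarity coefficients coincide. They then proposed $TC_{MS}Stack$, a stack of the single-source models $GP\text{-}TC_{SS}$ of Cao et al. (2010), tuned jointly because isolated base models miss the dependencies between sources. This raises two questions. How much must a stack lose against the joint model, however well it is tuned? How many sources must each base model see to make that loss small?

We answer both exactly. The worst-case ratio of the two errors is given by a finite positive semi-definiteness (*PSD*) problem that involves only the similarity matrix (Theorem 1). This yields guarantees that are free of the kernel and of $N$ (Theorem 2), and explicit solutions for conditionally independent sources, including sources with diverse similarities (Theorem 3). We also show that the base models of Wei et al. suffice for optimal stacking, although their combination rule can lose an unbounded factor. Finally, we extend the lower bounds to the squared exponential kernel, to nonlinear meta-models, and to algorithms with a limited budget of kernel evaluations (Theorem 4).

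## 2. Related Work

The error of the joint model was bounded for two tasks by Chai (2009) and for $TC_{MS}$ by Wei et al. (2017). Ashton & Sollich (2012) approximated it for general similarity matrices. Tighineanu et al. (2024) obtained a scalable joint model by assuming uncorrelated sources. These works do not bound the loss from stacking.

Combining local experts has mostly been analyzed when all experts observe the same function. Divide-and-conquer estimators attain optimal rates under spectral assumptions and a limit on the number of experts (Zhang et al., 2015; Hadji et al., 2022). Bachoc et al. (2017) showed that products of experts and committee machines (Tresp, 2000; Deisenroth & Ng, 2015) can be inconsistent. They also proved consistency and design-dependent additive bounds for nested kriging (Rullière et al., 2018). To our knowledge, no exact worst-case ratio was previously known.

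Our proofs use the decomposition of Hoeffding (1948) and Efron & Stein (1981). Functions of few independent coordinates also underlie low coordinate degree analysis (Kunisky, 2024). The matrices in eq. (5) below are Pick matrices (Agler & McCarthy, 2002). Building a hard instance from a dual Gram matrix follows the spirit of span programs (Reichardt, 2009). The quadratic speedups for quantum search with wildcards and group testing (Ambainis & Montanaro, 2014; Belovs, 2015) suggested that our upper bound is tight. The model of Theorem 4 is that of Cesa-Bianchi et al. (2015), and hidden classes of identical features were used for lower bounds by Fernandez et al. (2019).

## 3. Problem Statement

The target is domain $0$ and the sources are indexed by $[N]=\{1,\dots,N\}$. The similarity matrix $\mathbf B=(B_{ij})_{i,j=0}^N$ is *PSD* with unit diagonal, and $\lambda_i=B_{0i}$. The latent functions are centered and jointly Gaussian, with

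$$\operatorname{Cov}(f_i(u),f_j(v))=B_{ij}\,k(u,v).$$

Restricting to domains $0$ and $i$ gives $GP\text{-}TC_{SS}$. Domain $i$ has data $\mathcal D_i=(\mathbf X_i,\mathbf y_i)$, where $\mathbf y_i$ is $f_i(\mathbf X_i)$ plus independent Gaussian noise of variance $\sigma_i^2>0$.

An *instance* consists of a bounded continuous kernel on a subset of a Euclidean space, sample sizes (possibly zero), noise variances, and a law for the training inputs and the test input $x$. We assume that $(x,\mathbf X_0),\mathbf X_1,\dots,\mathbf X_N$ are independent of each other, of the functions and of the noise. Input distributions may differ between domains.

The error of a predictor $\hat f$ is $\mathbb E(\hat f-f_0(x))^2$. Its minimum $R_*$ is attained by the joint *GP*. A *stack of order $r$* is a predictor

$$\hat f=\sum_{A\subseteq[N],\ |A|\le r}F_A\big(x,\mathcal D_0,(\mathcal D_i)_{i\in A}\big)\tag{1}$$

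with arbitrary square-integrable base models $F_A$. These may be tuned to $\mathbf B$ and to the instance, but they do not see the data of other sources. For fixed hyperparameters, $TC_{MS}Stack$ has order one.

Let $R_r$ be the infimum of the error over stacks of order $r$. The *price of stacking* $\pi_r(\mathbf B)$ is the least $t\in[1,\infty]$ such that $R_r\le tR_*$ for every instance.

For a predictor $\sum_i\alpha_i^\top\mathbf y_i$ whose weights depend on the inputs, define the feature-space vectors

$$a_i=\sum_j\alpha_{ij}k(x_{ij},\cdot)\quad(i\ge1),\qquad a_0=\sum_j\alpha_{0j}k(x_{0j},\cdot)-k(x,\cdot).$$

Its error is

$$\mathbb E\Big[q(a)+\sum_i\sigma_i^2|\alpha_i|^2\Big],\qquad q(a)=\sum_{i,j}B_{ij}\langle a_i,a_j\rangle.\tag{2}$$

The quadratic form $q$ is nonnegative, and hence convex.

**Lemma 1.** *In the definition of $R_r$, each $F_A$ may be taken linear in its labels, with square-integrable weights that depend only on $x$, $\mathbf X_0$ and $(\mathbf X_i)_{i\in A}$.*

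*Proof.* Condition on all inputs and project the stack onto the linear span of $f_0(x)$ and all labels. The error does not increase. An element of this Gaussian space that is orthogonal to the labels seen by $F_A$ is independent of them, and so is orthogonal to $F_A$. Thus $F_A$ projects to its linear regression on its own labels, whose weights depend only on its own inputs. These weights are square-integrable because the noise variances are positive. □

## 4. The Price of Stacking

In this section, we characterize $\pi_r(\mathbf B)$ and derive generalization bounds from the characterization.

### 4.1. Exact Characterization

A real array $z=(z_i^S)$, indexed by $0\le i\le N$ and $S\subseteq[N]$, has *order $r$* if

$$z_i^S=z_i^{S\cup\{i\}}\ \text{ for } i\ge1,\qquad z_i^S=0\ \text{ for all } i\text{ when }|S|>r.\tag{3}$$

It is *admissible* if the inflated similarity matrices remain valid:

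$$\big[B_{ij}\cosh(z_i^S-z_j^S)\big]_{i,j=0}^N\succeq0\quad\text{for every }S.\tag{4}$$

Let $h_r(\mathbf B)\in[0,\infty]$ be the supremum of $z_0^\emptyset$ over admissible arrays of order $r$.

**Theorem 1.** *Let $\mathbf B$ be any similarity matrix, $r\ge0$ and $1\le t<\infty$. Then $R_r\le tR_*$ holds for every instance if and only if $t\ge\coth^2h_r(\mathbf B)$. That is,*

$$\pi_r(\mathbf B)=\coth^2h_r(\mathbf B),$$

*with $\coth0=\infty$ and $\coth\infty=1$.*

*Proof.* For an array $d$, let $\mathbf D_S=\operatorname{diag}(d_0^S,\dots,d_N^S)$. If $d=\sqrt t\tanh z$ entrywise, then

$$t-d_i^Sd_j^S=\frac{t\cosh(z_i^S-z_j^S)}{\cosh z_i^S\cosh z_j^S}.$$

By diagonal congruence, eq. (4) is then equivalent to

$$t\mathbf B-\mathbf D_S\mathbf B\mathbf D_S\succeq0\quad\text{for every }S.\tag{5}$$

Let $\mathcal W$ be the affine space of arrays $d$ of order $r$ with $d_0^\emptyset=1$.

**Necessary condition.** Suppose $t<\coth^2h_r(\mathbf B)$. No $d\in\mathcal W$ satisfies eq. (5). Otherwise $|d_i^S|\le\sqrt t$, and for $t<t'<\coth^2h_r(\mathbf B)$ the array $z=\operatorname{artanh}(d/\sqrt{t'})$ would be admissible with $z_0^\emptyset>h_r(\mathbf B)$.

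The continuous function $d\mapsto\max_S\lambda_{\max}(\mathbf D_S\mathbf B\mathbf D_S-t\mathbf B)$ is therefore positive on $\mathcal W$. It is at least $\max_{i,S}(d_i^S)^2-t$, so it attains a positive minimum. It also equals the maximum of

$$\sum_S\operatorname{tr}\big(\mathbf G_S(\mathbf D_S\mathbf B\mathbf D_S-t\mathbf B)\big)$$

over the compact convex set of families $\mathbf G_S\succeq0$ with $\sum_S\operatorname{tr}\mathbf G_S=1$. This expression is linear in $\mathbf G$, and it is convex in $d$ by the Schur product theorem. The minimax theorem (Sion, 1958) gives a family for which

$$\beta:=\inf_{d\in\mathcal W}\sum_S\operatorname{tr}(\mathbf G_S\mathbf D_S\mathbf B\mathbf D_S)>t\beta_*,\qquad\beta_*:=\sum_S\operatorname{tr}(\mathbf G_S\mathbf B).\tag{6}$$

We turn this family into an instance with the linear kernel. Let $E=\bigoplus_SE_S$ be an orthogonal sum of copies of $\mathbb R^{N+1}$. Choose $v_0^S,\dots,v_N^S\in E_S$ with Gram matrix $\mathbf G_S$. Draw independent uniform signs $\omega_1,\dots,\omega_N$ and put $\chi_S=\prod_{i\in S}\omega_i$. The inputs are as follows.

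- The test input is $x=-v_0^\emptyset$.
- The target inputs are $v_0^S$ for $S\ne\emptyset$. Call their span $V_0$.
- The inputs of source $i$ are $v_i^S+\omega_iv_i^{S\cup\{i\}}$ for $S\not\ni i$. Call their span $V_i^{\omega_i}$.

Giving weight $\chi_S$ to every input indexed by $S$ produces the vectors

$$a_i^*(\omega)=\sum_S\chi_Sv_i^S,\qquad q(a^*(\omega))=\beta_*.\tag{7}$$

Given the inputs, the signs are independent of the functions and the noise, so using them cannot improve on $R_*$. With all noise variances equal to $\sigma^2$, eq. (2) gives $R_*\le\beta_*+\mathcal O(\sigma^2)$.

Call $a(\omega)$ *local* if it has the following form. Each $a_i$ with $i\ge1$ is a sum of $V_i^{\omega_i}$-valued functions of at most $r$ signs, one of which is $\omega_i$. The vector $a_0+x$ is a sum of $V_0$-valued functions of at most $r$ signs. We claim that

$$\mathbb E\,q(a)\ge\beta\quad\text{for every local }a.\tag{8}$$

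Expand each summand in the listed inputs, with coefficients that depend on the same signs. Let $\alpha_{i,S}$ be the total coefficient of input $S$ in domain $i$. Define $d_0^\emptyset=1$ and

$$d_0^S=\mathbb E[\alpha_{0,S}\chi_S]\quad(S\neq\emptyset),\qquad d_i^S=d_i^{S\cup\{i\}}=\mathbb E[\alpha_{i,S}\chi_S]\quad(i\ge1,\ S\not\ni i).$$

A function of $(\omega_j)_{j\in A}$ is orthogonal to $\chi_S$ unless $S\subseteq A$. Locality therefore gives $d\in\mathcal W$. If $P_S$ is the projection onto $E_S$, then $\mathbb E[\chi_SP_Sa_i]=d_i^Sv_i^S$ for all $i$ and $S$. By Jensen's inequality,

$$\mathbb E\,q(a)=\sum_S\mathbb E\,q(\chi_SP_Sa)\ge\sum_S\operatorname{tr}(\mathbf G_S\mathbf D_S\mathbf B\mathbf D_S)\ge\beta.$$

This proves eq. (8). By Lemma 1, $R_r\ge\beta$. For small $\sigma$, eq. (6) now gives $R_r>tR_*$.

**Sufficient condition.** Let $z$ be admissible of order $r$ with $z_0^\emptyset>0$. It is enough to prove the bound for $t=\coth^2z_0^\emptyset$ and then let $z_0^\emptyset$ tend to $h_r(\mathbf B)$. The array $d=\sqrt t\tanh z$ lies in $\mathcal W$ and satisfies eq. (5).

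Take any instance and condition on $(x,\mathbf X_0)$. Let $\mathbb E_j$ integrate out $\mathbf X_j$. The Hoeffding projections

$$\Pi_S=\prod_{j\in S}(I-\mathbb E_j)\prod_{j\in[N]\setminus S}\mathbb E_j$$

are mutually orthogonal and sum to the identity. Let $\alpha_i$ be the weights of the joint *GP*, which are bounded, and let $a_i$ be the corresponding vectors. Define new weights by

$$\tilde\alpha_i=T_i\alpha_i,\qquad T_i=\sum_Sd_i^S\Pi_S.$$

The term $d_i^S(\Pi_S\alpha_i)^\top\mathbf y_i$ uses only the sources in $S\cup\{i\}$, or in $S$ when $i=0$. By eq. (3), it vanishes if there are more than $r$ of them. The new predictor is thus a stack of order $r$.

For $i\ge1$, eq. (3) gives $T_i=\sum_{S\not\ni i}d_i^S(\Pi_S+\Pi_{S\cup\{i\}})$, an expression in which $\mathbb E_i$ cancels. Hence $T_i$ commutes with multiplication by functions of $\mathbf X_i$, and $\tilde a_i=T_ia_i$. Likewise $\tilde a_0=T_0a_0$, because $T_0$ fixes constants. By orthogonality, the error of the stack is

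$$\sum_S\mathbb E\Big[\sum_{i,j}d_i^Sd_j^SB_{ij}\langle\Pi_Sa_i,\Pi_Sa_j\rangle+\sum_i(d_i^S)^2\sigma_i^2|\Pi_S\alpha_i|^2\Big].$$

By eq. (5) and $(d_i^S)^2\le t$, this is at most

$$t\sum_S\mathbb E\Big[q(\Pi_Sa)+\sum_i\sigma_i^2|\Pi_S\alpha_i|^2\Big]=tR_*.\qquad\square$$

The upper bound holds separately for every test input and every target design.

### 4.2. Generalization Bounds

Consider a Gaussian vector with covariance $\mathbf B$. The canonical correlation of two groups of its coordinates is the largest correlation between a linear combination of one group and a linear combination of the other. Let $\rho_0$ be the canonical correlation between the target and all sources. For $\ell\ge1$, let $\rho_\ell$ be the largest canonical correlation between $\ell$ sources and all remaining domains, including the target.

**Theorem 2.** *For every similarity matrix and every $r\le N$,*

$$\pi_r(\mathbf B)\le\coth^2\Big(\sum_{\ell=0}^r\operatorname{arcosh}\frac1{\rho_\ell}\Big).$$

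*Proof.* Suppose the domains are split into two groups with canonical correlation $\rho$. Multiplying the cross blocks of $\mathbf B$ by $\cosh\delta$ preserves *PSD* whenever $\rho\cosh\delta\le1$.

Choose finite $\delta_\ell\ge0$ with $\rho_\ell\cosh\delta_\ell\le1$. Put $e_\ell=\delta_{\ell+1}+\dots+\delta_r$, with $e_\ell=0$ for $\ell\ge r$. Set

$$z_i^S=e_{|S\setminus\{i\}|}\quad(i\ge1),\qquad z_0^S=e_{|S|}\quad(S\ne\emptyset),\qquad z_0^\emptyset=\delta_0+e_0.$$

This array has order $r$. For $1\le|S|\le r$, the vector $z^S$ is constant on $S$ and on its complement, with gap $\delta_{|S|}$. For $S=\emptyset$, it separates the target from the sources by $\delta_0$. The array is therefore admissible, and Theorem 1 applies. □

The same bound holds for any centered multi-output *GP* with bounded continuous covariance, if canonical correlations are taken between the closed linear spans of the processes. In the sufficiency proof, read $a_i$ as an element of the span of $f_i$ and $q(a)$ as $\operatorname{Var}(\sum_ia_i)$. The two-group inequality above is the only property of $q$ needed for this array.

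**Corollary 1.** *If $\mathbf B$ is invertible, then $\pi_1(\mathbf B)\le\max_{i\ge1}(\mathbf B^{-1})_{ii}$. If the covariance of the sources given the target satisfies $[B_{ij}-\lambda_i\lambda_j]_{i,j\ge1}\succeq\tau\mathbf I$ with $\tau>0$, then for all $r\ge1$,*

$$\pi_r(\mathbf B)\le\coth^2\sqrt{\tau r}\le1+\frac1{\tau r}.$$

*Proof.* For the first claim, keep only the term $\ell=1$ and use $1/(1-\rho_1^2)=\max_{i\ge1}(\mathbf B^{-1})_{ii}$.

For the second, the case $r\ge N$ is trivial. A combination of $\ell$ sources with coefficients $c$ has variance at most $\ell|c|^2$. Its variance given all other domains is at least $\tau|c|^2$. Hence $1-\rho_\ell^2\ge\tau/\ell$, and

$$\operatorname{arcosh}(1/\rho_\ell)=\operatorname{artanh}\sqrt{1-\rho_\ell^2}\ge\sqrt{\tau/r}\qquad(1\le\ell\le r).$$

Sum over $\ell$ and use $\coth^2h=1+\sinh^{-2}h\le1+h^{-2}$. □

## 5. Stacking with Source-Target Similarities

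We now solve the problem of Theorem 1 for models specified by the $\lambda_i$ alone, and identify the optimal stack of order one.

### 5.1. Explicit Prices

The sources are conditionally independent given the target when $B_{ij}=\lambda_i\lambda_j$ for distinct $i,j\ge1$. Unlike $TC_{MS}$, this model is valid for arbitrarily diverse similarities. For $|\lambda_i|<1$, write

$$\gamma_i=\frac{\lambda_i^2}{1-\lambda_i^2},\qquad\Gamma=\sum_i\gamma_i,\qquad\Delta(a,b)=\operatorname{arsinh}\sqrt{\frac{1+a+b}{ab}}.$$

**Theorem 3.** *Let the sources be conditionally independent given the target. Let $0<\lambda<1$ and $\gamma=\lambda^2/(1-\lambda^2)$.*

*(i) If $N\ge2$ and $0<|\lambda_i|<1$ for all $i$, then $h_1(\mathbf B)$ is the unique solution $h$ of*

$$\sum_i\gamma_i\sinh^2\big(\max\{h-\Delta(\gamma_i,\Gamma-\gamma_i),0\}\big)=1.$$

*(ii) If all $\lambda_i=\lambda$ and $r<N$, then*

$$h_r(\mathbf B)=\operatorname{arsinh}\frac1{\sqrt{N\gamma}}+\sum_{\ell=1}^r\Delta\big(\ell\gamma,(N-\ell)\gamma\big).$$

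*(iii) For $r\geq1$, the supremum of $\pi_r(\mathbf B)$ over all $N$ and all similarities with $|\lambda_i|\le\lambda$ is*

$$\coth^2\Big(\sum_{\ell=1}^r\operatorname{arsinh}\frac1{\sqrt{\ell\gamma}}\Big).\tag{9}$$

*Proof.* The Schur complement of the target entry in eq. (4) is $\operatorname{diag}(1-\lambda_i^2)-ww^\top$, where $w_i=\lambda_i\sinh(z_i^S-z_0^S)$. Admissibility is therefore the convex condition

$$\sum_{i=1}^N\gamma_i\sinh^2(z_i^S-z_0^S)\le1\quad\text{for every }S.\tag{10}$$

For $1\le|S|\le r$, the entry $z_0^S$ is unconstrained by eq. (3). We eliminate it using

$$\min_s\big[a\sinh^2(p-s)+b\sinh^2s\big]=\tfrac12\Big(\sqrt{(a+b)^2+4ab\sinh^2p}-a-b\Big).$$

This minimum is at most one exactly when $|p|\le\Delta(a,b)$.

(i) Put $p_i=z_i^\emptyset$. For $S=\{i\}$, source $i$ has entry $p_i$ and all other sources have entry zero. Eq. (10) can thus be met exactly when $|p_i|\le\Delta(\gamma_i,\Gamma-\gamma_i)$. The remaining condition is $\sum_i\gamma_i\sinh^2(z_0^\emptyset-p_i)\le1$. Minimizing its left side over the allowed $p_i$ gives the claim.

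(ii) By convexity, we may average the array over permutations of the sources. Then $z_i^S=e_{|S\setminus\{i\}|}$ for $i\ge1$ and some numbers $e_\ell$, with $e_\ell=0$ for $r\le\ell<N$. Sets of size $\ell\in\{1,\dots,r\}$ impose exactly $|e_{\ell-1}-e_\ell|\le\Delta(\ell\gamma,(N-\ell)\gamma)$. The empty set imposes $N\gamma\sinh^2(z_0^\emptyset-e_0)\le1$. Adding the largest allowed increments gives the claim.

(iii) Eq. (10) becomes stricter as any $\gamma_i$ grows, so equal similarities $\lambda$ are the worst case. As $N\to\infty$, the expression in (ii) decreases to the sum in eq. (9). □

For $r=1$, eq. (9) equals $1/(1-\lambda^2)$. For $\lambda=0.9$, it is about $5.26$, $2.26$ and $1.20$ at orders $1$, $2$ and $5$.

The sum in eq. (9) lies between $\sqrt{r/(1+\gamma)}$ and $2\sqrt{r/\gamma}$. Hence the least order $r_\varepsilon$ that guarantees $R_r\le(1+\varepsilon)R_*$ for any number of sources satisfies

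$$\frac\gamma4\operatorname{arsinh}^2\frac1{\sqrt\varepsilon}\ \le\ r_\varepsilon\ \le\ \Big\lceil(1+\gamma)\operatorname{arsinh}^2\frac1{\sqrt\varepsilon}\Big\rceil.$$

The covariance function $TC_{MS}$ is the opposite extreme.

**Corollary 2.** *If all $\lambda_i=\lambda$ and $B_{ij}=1$ for all $i,j\ge1$, then $\pi_r(\mathbf B)=1/(1-\lambda^2)$ for every $0\le r<N$.*

*Proof.* The $2\times2$ minors in eq. (4) force all source entries of $z^S$ to coincide. By eq. (3), their common value does not depend on $S$ and vanishes at $S=[N]$. Eq. (4) at $S=\emptyset$ then reads $|\lambda|\cosh z_0^\emptyset\le1$, and all other entries may be taken to be zero. Thus $h_r(\mathbf B)=\operatorname{arcosh}(1/|\lambda|)$. □

Under $TC_{MS}$, base models that each omit only one source have no better worst-case guarantee than the model that ignores all sources.

### 5.2. Conventional and Optimal Stacks of Order One

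$TC_{MS}Stack$ takes a convex combination of $GP\text{-}TC_{SS}$ predictions at $x$. This rule does not achieve eq. (9). Take conditionally independent sources of similarity $\lambda\in(0,1)$ and unit noise, each with one label at $x$. Let $k(x,x)=1$ and let there be no target labels. For any fixed hyperparameters, base model $i$ predicts $c_iy_i$ with $|c_i|\le1$. A convex combination has covariance at most $\lambda$ with $f_0(x)$, so by Cauchy–Schwarz its error is at least $(1-\lambda)^2$. In contrast, $R_*=\mathcal O(1/N)$.

The base models themselves lose nothing, provided the meta-model may weight their predictions freely and at several inputs.

**Proposition 1.** *Fix $x$ and $\mathbf X_0$, and let $\mu_i(u)=\mathbb E[f_i(u)\mid\mathcal D_0,\mathcal D_i]-\mathbb E[f_i(u)\mid\mathcal D_0]$. Then $R_1$ is the infimum of the errors of*

$$\mathbb E[f_0(x)\mid\mathcal D_0]+\sum_{i=1}^N\sum_jw_{ij}\,\mu_i(u_j)$$

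*over finitely many deterministic points $u_j$ and deterministic real weights $w_{ij}$.*

*Proof.* The processes $g_i=f_i-\mathbb E[f_i\mid\mathcal D_0]$ are jointly Gaussian and independent of $\mathcal D_0$. Let $\mathcal H_i$ be the closed span of the values of $g_i$. Let $\mathcal L$ be the closed span of all $\mu_i(u)$, and put $C_i=\mathbb E[\,\cdot\mid\mathcal D_0,\mathcal D_i]$ for $i\ge1$. Then $C_i\mathcal H_i\subseteq\mathcal L$.

An element of $\mathcal H_j$ is the sum of its projection onto $\mathcal H_i$ and a centered remainder independent of $(\mathcal D_0,\mathcal D_i)$. Hence $C_i\mathcal H_j\subseteq\mathcal L$ for every $j\ge0$. For a source $j\ne i$, integrating $\mathbf X_j$ and the noise of source $j$ out of $\mu_j(u)$ gives an element of $\mathcal H_j$. It follows that $C_i\mathcal L\subseteq\mathcal L$.

Let $e$ be the residual of $g_0(x)$ after projection onto $\mathcal L$. Then $C_ie\in\mathcal L$, so $\|C_ie\|^2=\langle e,C_ie\rangle=0$. Thus $e$ is orthogonal to every stack of order one, and $R_1=\|e\|^2$. □

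## 6. Robustness of the Lower Bound

The hard instance of Theorem 1 has a linear kernel and dependent inputs within each source, and eq. (1) combines base models additively. We show that none of these features is responsible for the lower bound.

### 6.1. Squared Exponential Kernel and I.I.D. Inputs

**Proposition 2.** *The value of $\pi_r(\mathbf B)$ is unchanged if instances must use $k(u,v)=e^{-|u-v|^2/2}$, in arbitrary dimension, with i.i.d. inputs in each domain.*

*Proof.* Let $1\le t<\pi_r(\mathbf B)$, take the objects of eqs. (6)–(8), and put $p=\dim E$. Adjoin to $E$ mutually orthogonal spaces $Z_i^\pm$ of dimension $m$.

The target draws $p+1$ inputs uniformly from the unit ball of $V_0$. Source $i$ draws $2m+1$ independent inputs of the form $v+M\zeta$. For each, it picks a uniform sign $s$, and then picks $v$ and $\zeta$ independently and uniformly from the unit balls of $V_i^s$ and $Z_i^s$. Let $\omega_i$ be its majority sign. Finally, multiply all inputs, including $x$, by $\varepsilon$, and set every noise variance to $\varepsilon^4$.

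Call source $i$ *good* if its majority has at least $m+p+1$ members and the matrix of its minority vectors $\zeta$ has least singular value at least $\eta$. Let $\mathcal G$ be the event that all sources are good. By symmetry, $\mathcal G$ is independent of $\omega$. Its probability can be made arbitrarily close to one by taking $m$ large and then $\eta$ small.

*The joint model.* On $\mathcal G$, the majority inputs of source $i$ almost surely span $V_i^{\omega_i}\oplus Z_i^{\omega_i}$ affinely, and the target inputs span $V_0$ affinely. We can therefore reproduce the vectors of eq. (7) with weights that sum to zero in each source and to one in the target. The feature map of $k$ satisfies $\phi(\varepsilon u)=\phi(0)+\varepsilon u+\mathcal O(\varepsilon^2)$. On $\mathcal G$, the posterior variance divided by $\varepsilon^2$ thus has upper limit at most $\beta_*$.

Predicting with a single target label bounds this ratio by $C=(|x|+1)^2+1$ for all inputs and all $\varepsilon\le1$. The reverse Fatou lemma gives

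$$\limsup_{\varepsilon\to0}R_*/\varepsilon^2\le\beta_*+C\,\mathbb P(\mathcal G^c).$$

*Stacks.* The degree-one component of $\phi(u)$ is $e^{-|u|^2/2}u$. Projecting onto this component shows that a linear stack has error at least $\varepsilon^2e^{-\varepsilon^2|x|^2}\mathbb E\,q(a)$, where $a$ comes from a linear stack for the linear kernel on the unscaled inputs.

For $i\ge1$, write $a_i=a_i'+b_i+c_i$. Here $a_i'$ collects the vectors $v$ of the majority, $b_i$ collects those of the minority, and $c_i\in Z_i^+\oplus Z_i^-$. Put $a_0'=a_0$ and $b_0=0$. Then $q(a)=q(a'+b)+\sum_i|c_i|^2$. On $\mathcal G$ we have $|b_i|\le\sqrt m\,|c_i|/(M\eta)$, and so

$$\sqrt{q(a')}\le\Big(1+\frac{\sqrt{Nm}}{M\eta}\Big)\sqrt{q(a)}.$$

The sources remain independent given $\mathcal G$, so $\mathbb E[a'\mid\omega,\mathcal G]$ is local. Jensen's inequality and eq. (8) give

$$\liminf_{\varepsilon\to0}R_r/\varepsilon^2\ge\mathbb P(\mathcal G)\,\beta\,\Big(1+\frac{\sqrt{Nm}}{M\eta}\Big)^{-2}.$$

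Since $\beta>t\beta_*$, choosing $m,\eta,M,\varepsilon$ in this order gives $R_r>tR_*$. □

### 6.2. Nonlinear Meta-Models

Fix a finite list of experts. Each is a *GP* posterior mean at $x$, computed from the target and at most $r$ sources. It uses the true kernel, with its own fixed similarity matrix and positive noise variances. A *meta-model* is any function of these predictions and of all inputs of all domains. This includes products of experts, committee machines and nested kriging.

**Proposition 3.** *For every such list and every $1\le t<\pi_r(\mathbf B)$, there is an instance on which every meta-model has error greater than $tR_*$.*

*Proof.* Take the instance of Theorem 1 with $R_r>tR_*$. Place $L$ copies of it in orthogonal subspaces, with independent signs, and give each domain its inputs from all copies. Use the test input $L^{-1/2}\sum_jx^{(j)}$. Every posterior splits over the copies, so $R_*$ is unchanged.

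Given the inputs, $f_0(x)$ and the predictions are jointly Gaussian. Their covariance matrix $\boldsymbol\Sigma_L$ is an average of $L$ i.i.d. *PSD* matrices that take finitely many values. Hence for any $\eta\in(0,1)$, we have $\boldsymbol\Sigma_L\succeq(1-\eta)\mathbb E\boldsymbol\Sigma_1$ with probability tending to one.

The best meta-model has conditional error $\min_c(1,-c^\top)\boldsymbol\Sigma_L(1,-c^\top)^\top$. With $\mathbb E\boldsymbol\Sigma_1$ in place of $\boldsymbol\Sigma_L$, this is the error of a stack of order $r$ on one copy, which is at least $R_r$. Take $\eta$ small and then $L$ large. □

### 6.3. Complexity Analysis

One might hope to beat the factor $1/(1-\lambda^2)$ by adaptively inspecting a few cross-source kernel entries. This is impossible in the worst case.

**Theorem 4.** *Fix $0<\lambda<1$, $t<1/(1-\lambda^2)$ and a budget $Q=o(N^2)$. For all large $N$, there is an instance with $N$ conditionally independent sources of similarity $\lambda$ that has the following property. Every algorithm that sees all labels, but accesses the inputs only through $Q$ adaptive kernel evaluations on pairs of training or test inputs, has error greater than $tR_*$.*

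*Proof.* Choose integers $K,L\to\infty$ with $KL=o(N)$ and $Q=o(NK)$. Use the linear kernel, noise variance $a>0$ and no target labels. Source $i$ has the single input $(\sqrt a\,s_i,\mathbf e_{b_i,c_i})$. Here $s_i\in\{\pm1\}$, $b_i\in[K]$ and $c_i\in[L]$ are independent and uniform, and the vectors $\mathbf e_{b,c}$ are orthonormal. Let $x=(\sqrt a,0)$ and $\theta=f_0(x)\sim\mathcal N(0,a)$. After division by $\lambda$, the labels are

$$y_i=s_i\theta+g_{b_i,c_i}+\xi_i,\qquad g_{b,c}\sim\mathcal N(0,1),\qquad\xi_i\sim\mathcal N(0,\nu).$$

The Gaussian variables are independent, and $\nu=((1-\lambda^2)(1+a)+a)/\lambda^2$. Fix $a$ so small that $(1+\nu)/\nu>t$.

*The joint model.* Let $\mathbf P$ project $\mathbb R^N$ onto the vectors that are constant on each class $(b,c)$. Its rank is at most $KL$. The posterior variance of $\theta$ is at most $\min\{a,\nu/(N-s^\top\mathbf Ps)\}$. Given the classes, $s^\top\mathbf Ps$ has mean at most $KL$ and variance at most $2KL$. By Chebyshev's inequality, it exceeds $\varepsilon N$ with probability $o(1/N)$ for each fixed $\varepsilon>0$. Hence $R_*\le(\nu+o(1))/N$.

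*Few queries find related sources.* We may assume that the algorithm is deterministic and knows $s$. A query $(i,j)$ with $i\ne j$ then reveals only whether $(b_i,c_i)=(b_j,c_j)$. Call it a *hit* if $b_i=b_j$. Call a hit a *merge* if its endpoints are not already connected by earlier hits. Let $H$ be the set of sources involved in hits. Its size is at most twice the number of merges.

Let $\mathbb P_0$ be the law under which the labels are instead drawn independently from $\mathcal N(s_i\theta,1+\nu)$. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)=\frac N2\log(1+1/\nu)$. Under $\mathbb P_0$, condition on everything except $b$. The positions of the first $m$ merges in the query sequence determine the run up to the last of them, because any other query is a hit exactly when its endpoints are already connected. These positions therefore determine a forest with $m$ edges, and all its edges are hits with probability $K^{-m}$.

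For $m=\lceil\varepsilon N\rceil$, the event $\mathcal E$ of at least $m$ merges thus satisfies $\mathbb P_0(\mathcal E)\le(eQ/(mK))^m$. In particular, $N^{-1}\log(1/\mathbb P_0(\mathcal E))\to\infty$. By the data processing inequality,

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal E))}\to0.$$

Hence $\mathbb E|H|=o(N)$, uniformly over algorithms.

*The information about $\theta$.* Reveal $O=(s,g,b,y,H,(c_i)_{i\in H})$, which determines the output. For a fixed set $H_0$, the event $H=H_0$ is determined by $s,b,y$ and $(c_i)_{i\in H_0}$. The density of $O$ is therefore a product over sources times a factor free of $\theta$. Its score in $\theta$ is

$$T=\sum_iA_i+\sum_{i\in H}(A_i'-A_i),\qquad A_i'=\frac{s_i\xi_i}\nu,\qquad A_i=\mathbb E[A_i'\mid\theta,s,g,b,y].$$

The $A_i$ are independent and centered given $(\theta,s,g,b)$. Given also $y$, the $c_i$ are independent, and a source enters $H$ before its $c_i$ affects any answer. In order of entry, the terms of the second sum are thus martingale differences. Since fourth moments are bounded, Cauchy–Schwarz gives

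$$\mathbb ET^2=N\,\mathbb EA_1^2+\mathbb E\sum_{i\in H}(A_i'-A_i)^2=N\,\mathbb EA_1^2+\mathcal O\big(\sqrt{N\,\mathbb E|H|}\big).$$

Let $w=y_1-s_1\theta$ and let $\varphi$ be the $\mathcal N(0,\nu)$ density. Then

$$A_1=\frac{s_1}{\nu}\,\frac{\sum_c(w-g_{b_1,c})\,\varphi(w-g_{b_1,c})}{\sum_c\varphi(w-g_{b_1,c})}.$$

By the law of large numbers, $A_1-s_1w/(1+\nu)\to0$ in probability as $L\to\infty$. Bounded fourth moments give $\mathbb EA_1^2\to1/(1+\nu)$.

The van Trees inequality (Gill & Levit, 1995) states that, for $\theta\sim\mathcal N(0,a)$ and an observation with score $T$, every estimator has mean squared error at least $1/(a^{-1}+\mathbb ET^2)$. Here this is $(1+\nu-o(1))/N$, which exceeds $tR_*$ for large $N$. □

On this instance, the order-one stack $N^{-1}\sum_is_iy_i$ has error $(1+\nu)/N$. It matches the lower bound with only $N$ kernel evaluations.

## 7. Conclusions

We determined the worst-case price of stacking for every similarity matrix and every number of sources per base model. For conditionally independent sources, suitably combined single-source models stay within a factor $1/(1-\lambda^2)$ of the joint *GP*, however many sources there are. Eq. (9) gives the exact benefit of larger base models. Under $TC_{MS}$, no order below $N$ improves the worst case at all.

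The results assume that the similarities and input distributions are known, so they isolate the loss from keeping the sources apart. We do not bound the cost of computing the optimal weights, and for $r\ge2$ the construction is an existence proof. The hard instances of Theorem 1 are high-dimensional and use different input distributions across domains. The exact price in fixed dimension, or with a common input distribution, remains open.
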